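# Limits of universality of the multifractality exponents: diluted critical ensembles of orthogonal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric critical random matrices in which a bond of length $r$ is kept with probability of order $r^{-\gamma}$, $0<\gamma<2$, and is rescaled so that its variance does not change. We prove, at every coupling, that either the wave-functions have bounded mean entropy or their fractal dimension obeys $d_q\ge\gamma/2$. This holds at $q=1/2$ for Gaussian diagonal disorder, and at all $0<q<1$ for a Lipschitz diagonal density with power-law tails. The bound allows logarithmic corrections to the critical variance, and an ultrametric model with Cauchy diagonal disorder shows that $\gamma/2$ is optimal in this class.

## 1. Introduction

At an Anderson transition the eigenvectors $\psi_j$ of an $L\times L$ Hamiltonian are expected to be multifractal [1]. For eigenvalues $E_j$ in a bounded interval $J$ we define
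$$I_q(L)=\frac1L\,\mathbb E\sum_{E_j\in J}\sum_x|\psi_j(x)|^{2q},\qquad d_q=\limsup_{L\to\infty}\frac{\log I_q(L)}{(1-q)\log L}\quad(q\neq1).\tag{1}$$
The information dimension $d_1$ is the growth rate of $S/I_1$ with $\log L$, where $S$ is the entropy
$$S(L)=\frac1L\,\mathbb E\sum_{E_j\in J}\sum_x\phi\big(\psi_j(x)^2\big),\qquad \phi(u)=-u\log u .\tag{2}$$
We call the wave-functions in $J$ *localized* if $S(L)$ is bounded. Jensen's inequality gives $I_q\ge I_1e^{(1-q)S/I_1}$. Localization therefore implies $d_q=0$ for all $q\ge1$, provided the mean fraction $I_1$ of levels in $J$ is bounded below.

Two standard critical models are the power-law banded random matrices (PLBRM) [2] and the ultrametric matrices [3]. Their entries are Gaussian, with variance decaying as $r^{-2}$. For the orthogonal class, Rushkin, Ossipov and Fyodorov [4] derived the expansion
$$(d_q-1)(q-1)=q(1-q)(t-c_*t^2)+O(t^3)\tag{3}$$
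in the coupling $t$ of the $\sigma$-model. They found $c_*=1$ for PLBRM and $c_*=\frac{13}{6}\log2$ for the $n$-orbital ultrametric model, and concluded that the first order is universal. The kernel of their $\sigma$-model is built from the variances alone.

How far does this universality extend among matrices with the same variances? To test it, replace an entry of length $r$ by
$$\frac{\chi_{xy}}{\sqrt{p(r)}}\,H_{xy},\qquad p(r)=\min\{1,(R/r)^\gamma\},\qquad 0<\gamma<2,\tag{4}$$
where the $\chi_{xy}\in\{0,1\}$ are independent with mean $p(r)$. All variances are preserved, and nothing changes below the arbitrarily large length $R$. The cumulant of order $2n$ is $O(r^{-2-(n-1)(2-\gamma)})$, so by power counting the deformation is irrelevant.

A different count suggests otherwise. Two wave-functions, each carried by $L^{d_1}$ sites, are joined by about $L^{2d_1-\gamma}$ bonds. They should stop hybridizing when $d_1<\gamma/2$.

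The closest earlier work is that of Cao, Rosso, Bouchaud and Le Doussal [5]. They took bonds of order one, present with probability $r^{-1-\mu}$. By counting bonds between blocks of extended or localized states, they argued that there is a transition for $0<\mu<1$. Their $\mu=1$ is the endpoint $\gamma=2$, which we exclude. Dilution of PLBRM with a probability independent of distance was studied numerically in [6]. On the rigorous side, the fractional moment method [7] gives localization for (4) when the hopping is weak, and [8, 9] treat undiluted ensembles. We know of no earlier restriction on the fractal dimensions of (4) at arbitrary coupling.

Here we prove that the wave-functions are localized unless $d_q\ge\gamma/2$. The result is for real symmetric matrices. It holds at $q=1/2$ for a Gaussian diagonal, and at all $0<q<1$ for a Lipschitz diagonal density with power-law tails. Consequently even the first order of eq. (3) cannot survive the dilution when $2-\gamma$ is small compared with $t$.

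We then construct an ultrametric model with Cauchy diagonal, critical up to a logarithmic factor, whose dimension is arbitrarily close to any prescribed $d\in(0,1)$. If $d<\gamma/2$, dilution localizes it for every finite $R$. If $d>\gamma/2$, its fractal wave-functions survive for all large $R$.

## 2. Bond currents in matrices with independent entries

Let $H$ be a real symmetric matrix on the sites $0,1,2,\dots$, with independent entries on and above the diagonal. We restrict it to the first $L$ sites, so the boundary conditions are open. The size $L$ runs through an increasing sequence $L_k$ such that $L_k$ divides $L_{k+1}$ and $\log L_{k+1}/\log L_k\to1$. We assume the following.

**(A)** For each $k$, the restrictions of $H$ to the blocks $[iL_k,(i+1)L_k)$ have the same law.

**(B)** The diagonal entries $\omega_x$ have a common Lipschitz density $\varrho$ and a finite moment of some positive order.

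**(C)** The off-diagonal entries are centred. For some $0<\gamma<2$, with $r=|x-y|$,
$$\overline{H_{xy}^2}\le Cr^{-2}\log^C(2+r),\qquad \overline{|H_{xy}|}\le Cr^{-1-\gamma/2}\log^C(2+r).$$

Here a bar is another notation for $\mathbb E$, and $C,c$ denote positive constants whose values may change.

We write $z=E+i\eta$ with $0<\eta\le1/2$, $G=(H-z)^{-1}$ and $|G|=(GG^*)^{1/2}$. Thus $\operatorname{Im}G_{xx}=\eta\|Ge_x\|^2$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $\mu_x$ is the spectral measure of the basis vector $e_x$.

Let us recall three standard facts. The first is Wegner's estimate [10], $\mathbb E_{\omega_x}\mu_x(dE)\le\|\varrho\|_\infty dE$. It gives
$$\mathbb E_{\omega_x}\operatorname{Im}G_{xx}\le C,\qquad \mathbb E_{\omega_x}|G|_{xx}\le C\log(1/\eta).\tag{5}$$
The second is Minami's estimate [11], in the form of [12, eq. (1.4)]. The number $\mathcal N$ of eigenvalues in an interval $F$ satisfies
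$$\mathbb E\,\mathcal N(\mathcal N-1)\le(\|\varrho\|_\infty L|F|)^2 .\tag{6}$$
In particular, the spectrum is almost surely simple.

The third is spectral averaging [13]. At real $E$ write $G_{xx}=(\omega_x-\Sigma_x)^{-1}$ and $\Sigma_x=E+\langle v,G^\circ v\rangle$. Here $v$ is the off-diagonal part of column $x$, and $G^\circ$ is the resolvent with the site $x$ removed. The vector $\Psi_x=Ge_x/G_{xx}$ does not depend on $\omega_x$, and
$$X_x:=\|\Psi_x\|^2=\Sigma_x'(E)\ge1.$$
The eigenvectors with $\psi_j(x)\ne0$ are $\pm\Psi_x/\sqrt{X_x}$, taken at the roots of $\Sigma_x(E)=\omega_x$. Changing the variable from $\omega_x$ to $E$ gives, for $f\ge0$ even in its second argument,
$$\mathbb E\sum_j\psi_j(x)^2f(E_j,\psi_j)=\int dE\;\mathbb E\Big[\varrho(\Sigma_x)\,f\big(E,\Psi_x/\sqrt{X_x}\big)\Big].\tag{7}$$

Now take two sites $x\neq y$ and $\eta>0$. Let $\hat H$ and $g$ be the corresponding $2\times2$ blocks of $H$ and $G$. Then
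$$g=(\hat H-\Xi)^{-1},\qquad \Xi=z+V^TG^\circ V,\qquad \Gamma^{xy}:=\operatorname{Im}\Xi\ge\eta,$$
where $G^\circ$ now has both sites removed and $V$ couples them to the rest. Our main estimate bounds the mean current through a bond both by the golden rule and by the level widths at its ends.

**Lemma 1.** *If $P$ projects on a set of sites $\Lambda$, then*
$$\eta^2\,\mathbb E\|PG(1-P)\|_2^2\le C\log^2(1/\eta)\sum_{x\in\Lambda,\,y\notin\Lambda}\mathbb E\min\Big\{\overline{H_{xy}^2},\ \overline{|H_{xy}|}\sqrt{\det\Gamma^{xy}}\Big\}.$$

*Proof.* Put $a=\eta G(1-P)G^*$. Then $[H,a]=2i\eta a+\eta(1-P)G^*-\eta G(1-P)$. The trace against $P$ gives the conservation law
$$\eta^2\|PG(1-P)\|_2^2=\sum_{x\in\Lambda,\,y\notin\Lambda}H_{xy}\operatorname{Im}a_{yx}.$$
Fix a bond, put $h=H_{xy}$, $f=\operatorname{Im}a_{yx}$ and $\Gamma=\Gamma^{xy}$, and condition on all entries outside $\hat H$.

The rows $x,y$ of $G$ equal $gQ$, where $Q=(1,-V^TG^\circ)$ and $\eta QQ^*=\Gamma$. The $2\times2$ block of $a$ is therefore $\hat a=g\Gamma'g^*$, where $0\le\Gamma'\le\Gamma$ and $\Gamma'$ does not depend on $\hat H$. Hence $0\le\hat a\le M$, where $M=\operatorname{Im}g=g\Gamma g^*$ is a real matrix. Set
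$$D=\det M=|\det g|^2\det\Gamma .$$

The entrywise real part of $\hat a$ also lies between $0$ and $M$, and its determinant is $\det\hat a+f^2$. Thus $|f|\le\sqrt D$. Moreover $\det g=G_{xx}/(\omega_y-\Xi_{yy})$. Averaging over $\omega_x$ and then over $\omega_y$ gives $\mathbb E_\omega|\det g|\le C\log^2(1/\eta)$. This bounds the average of $hf$ by the second entry of the minimum.

For the first entry, differentiate $\hat a=g\Gamma'g^*$:
$$\partial_hf=M_{xx}a_{yy}-M_{yy}a_{xx}-2f\operatorname{Re}g_{xy}.$$
Write $\hat a=M^{1/2}\tilde aM^{1/2}$ with $0\le\tilde a\le1$. The numbers $a_{xx}/M_{xx}$ and $a_{yy}/M_{yy}$ are the expectations of $\tilde a$ in the unit vectors along $M^{1/2}e_x$ and $M^{1/2}e_y$. They differ by at most the sine of the angle between these vectors, which is $\sqrt{D/(M_{xx}M_{yy})}$. Since $M_{xx}M_{yy}\le D+|g_{xy}|^2$, we get
$$|\partial_hf|\le D+3|g_{xy}|\sqrt D=D\Big(1+\frac{3|\tau|}{\sqrt{\det\Gamma}}\Big),\qquad \tau=h-\Xi_{xy}.$$
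Minami's integral ([11]; see [14, Lemma 1]) is
$$\iint D\,d\omega_x\,d\omega_y=\pi^2\sqrt{\frac{\det\Gamma}{\det\Gamma+|\tau|^2}}.\tag{8}$$
It follows that $\mathbb E_\omega f$ is a Lipschitz function of $h$, with constant $4\pi^2\|\varrho\|_\infty^2$. As $h$ is centred, the average of $hf$ is at most $C\,\overline{h^2}$ in modulus. ∎

We also need to compare systems of different sizes.

**Lemma 2.** *Partition the sites into blocks, and write $H=H'+W$, where $W$ contains the entries between different blocks. Then $G'=(H'-z)^{-1}$ satisfies*
$$\eta^2\,\mathbb E\|G-G'\|_2^2\le C\log(1/\eta)\,\mathbb E\|W\|_2^2 .$$

*Proof.* The imaginary part of the trace of $G-G'^*=G(2i\eta-W)G'^*$ gives
$$\eta\|G-G'\|_2^2=-\operatorname{Im}\sum_x\langle G'We_x,Ge_x\rangle .$$
Fix $x$. Write the off-diagonal part of column $x$ as $v+w$, with $w=We_x$, and let $G^\circ$ have the site $x$ removed. The vector $G'w$ vanishes on the block of $x$ and does not depend on the entries within that block.

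Let $m(\zeta)=\int\varrho(\omega)(\omega-\zeta)^{-1}d\omega$. In the integral for $m'$ we may subtract $\varrho(\operatorname{Re}\zeta)$ from $\varrho(\omega)$. Since $\varrho$ is $\frac12$-Hölder, this gives $|m'|\le C(\operatorname{Im}\zeta)^{-1/2}$. Together with $|m|\le1/\operatorname{Im}\zeta$, it also gives $|m|\le C$. For $0\le s\le1$ define
$$v_s=v+sw,\qquad \zeta_s=z+\langle v_s,G^\circ v_s\rangle,\qquad \xi_s=\sqrt\eta\,m(\zeta_s)G^\circ v_s .$$
Away from the site $x$ we have $\sqrt\eta\,\mathbb E_{\omega_x}Ge_x=-\xi_1$. Since $w$ is centred and independent of $(G',\xi_0)$,
$$\eta\,\mathbb E\langle G'w,Ge_x\rangle=-\mathbb E\langle\sqrt\eta\,G'w,\ \xi_1-\xi_0\rangle .\tag{9}$$

Put $Q_v=\langle v,|G^\circ|v\rangle$ and $Q_w=\langle w,|G^\circ|w\rangle$. From $\eta\|G^\circ v_s\|^2\le\operatorname{Im}\zeta_s$ we obtain
$$\|\xi_s\|\le C,\qquad\|\partial_s\xi_s\|\le C\big(\sqrt{Q_w}+\sqrt{Q_vQ_w}+Q_w\big).$$
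Using the first bound if $Q_w\ge1$ and the second otherwise, we find $\|\xi_1-\xi_0\|\le C\sqrt{Q_w(1+Q_v)}$. The modulus of (9) is thus at most
$$C\,(\mathbb EQ_w)^{1/2}\,\big(\mathbb E[(1+Q_v)\,\eta\|G'w\|^2]\big)^{1/2}.$$
By (5), $\mathbb EQ_w\le C\log(1/\eta)\,\mathbb E\|w\|^2$ and $\eta\,\mathbb E\|G'w\|^2\le C\,\mathbb E\|w\|^2$. Averaging $Q_v$ over $v$ and over the diagonal entries in the block of $x$ gives at most $C\log(1/\eta)$, and leaves $G'w$ unchanged. Summing over $x$ completes the proof. ∎

## 3. Diluted power-law and ultrametric ensembles

For any bandwidth, the PLBRM with open boundaries, diluted as in (4), satisfies (A)–(C) with $L_k=2^k$. So does the diluted $n$-orbital ultrametric ensemble with non-zero diagonal variance, with $L_k=n2^k$. In the latter case $r$ in (4) is the size of the smallest block containing both sites, which exceeds $|x-y|$. Both are covered by the following result.

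**Theorem 1.** *Assume (A)–(C). Let either $q=1/2$, or let $0<q<1$ and $\varrho(\omega)\ge c(1+|\omega|)^{-C}$. If $d_q<\gamma/2$ on a bounded interval $J$, then $\sup_kS(L_k)<\infty$ on $J$.*

*Proof.* Choose $\max\{d_q,0\}<d'<d<\gamma/2$. The sign $\lesssim$ hides a constant and a power of $\log L$.

*Step 1: the columns of the resolvent have small norm.* Put $\pi_x(E)=\mathbb P(\|Ge_x\|^2>L^d)$. We claim that for some $c_0>0$, uniformly in $\eta\ge L^{-2}$,
$$\frac1L\sum_x\int_J\pi_x(E)\,dE\lesssim L^{-c_0}.\tag{10}$$
For $q=1/2$ use
$$\|Ge_x\|\le\sum_{E_j\in J}\frac{|\psi_j(x)|}{|E_j-z|}+\frac1{\operatorname{dist}(z,\mathbb R\setminus J)} .$$
After integration over $J$ and averaging over $x$ and $H$, the right side is $\lesssim1+I_{1/2}\lesssim L^{d'/2}$. Markov's inequality gives (10).

In the other case, (7) gives
$$I_q=\frac1L\sum_x\int_J\mathbb E\big[\varrho(\Sigma_x)X_x^{1-q}\big]dE.\tag{11}$$
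Also $\|G(z)e_x\|^2\le\|G(E)e_x\|^2=X_x/(\omega_x-\Sigma_x)^2$. By Boole's identity, the set of $E$ with $|\langle v,G^\circ(E)v\rangle|>T$ has measure $2\|v\|^2/T$. For $\alpha>0$, the events $|\Sigma_x|>L^\alpha$ and $|\omega_x-\Sigma_x|<L^{-\alpha}$ therefore contribute $O(L^{-\alpha})$ to (10). Outside them $\varrho(\Sigma_x)\ge cL^{-C\alpha}$, and $\|Ge_x\|^2>L^d$ forces $X_x>L^{d-2\alpha}$. By (11) this contributes $O(L^{C\alpha-(1-q)(d-d')})$. A small $\alpha$ gives (10).

*Step 2: the wave-functions are confined to short intervals.* Let $\epsilon=(\gamma/2-d)/4$. We have
$$\sqrt{\det\Gamma^{xy}}=\sqrt D\,|\det(\hat H-\Xi)|\le\eta\,\|Ge_x\|\,\|Ge_y\|\,\|\hat H-\Xi\|^2 .$$
For $E\in J$, eq. (5) gives $\mathbb E\|\Xi\|\le C+\mathbb E\operatorname{tr}V^T|G^\circ|V\lesssim1$. Also $\|\hat H\|$ has a bounded moment of positive order. Hence, for some $0<c_1\le c_0$,
$$\mathbb P\big(\sqrt{\det\Gamma^{xy}}>\eta L^{d+2\epsilon}\big)\lesssim\pi_x+\pi_y+L^{-c_1}.$$
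Now fix
$$\delta=\min\{\epsilon,c_1/4\},\qquad \ell=\lfloor L^{1-\delta}\rfloor,\qquad\eta=L^{-1-2\delta},\qquad\eta_1=L^{-1-\delta}.$$

Cut the sites into intervals $\Lambda$ of length $\ell$ with a uniformly random offset; the two end pieces may be shorter. A bond of length $r$ is cut with probability $\min\{1,r/\ell\}$. By (C),
$$\sum_y\min\{1,r/\ell\}\,\overline{H_{xy}^2}\lesssim\ell^{-1},\qquad \sum_y\min\{1,r/\ell\}\,\overline{|H_{xy}|}\lesssim\ell^{-\gamma/2}.$$
Lemma 1 then shows that, for some deterministic offset,
$$\frac\eta L\sum_\Lambda\int_J\mathbb E\|P_\Lambda G(1-P_\Lambda)\|_2^2\,dE\lesssim L^{d+2\epsilon}\ell^{-\gamma/2}+\frac{L^{-c_1}}{\ell\eta}\lesssim L^{-\delta}.\tag{12}$$

Put $w_j=w_j(\Lambda)=\|P_\Lambda\psi_j\|^2$. Call $E_j\in J$ isolated if it is at distance at least $\eta_1$ from the other eigenvalues and from the ends of $J$. For such $j$ and $|E-E_j|\le\eta$, the operator norm of $G-\psi_j\psi_j^T/(E_j-z)$ is at most $2/\eta_1$. Hence
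$$w_j(1-w_j)\le4\eta^2\|P_\Lambda G(1-P_\Lambda)\|_2^2+16\eta^2/\eta_1^2 .$$
We average this over the disjoint intervals $|E-E_j|\le\eta$, sum over $j$ and $\Lambda$, and apply (12). By (6) and Wegner's estimate, the expected number of non-isolated levels in $J$ is $O(L^2\eta_1)$. Each of them has $\sum_\Lambda w_j(1-w_j)\le1$. Altogether,
$$\frac1L\,\mathbb E\sum_\Lambda\sum_{E_j\in J}w_j(1-w_j)\lesssim L^{-\delta}.\tag{13}$$

*Step 3: a coarse energy resolution captures the entropy.* Divide $J$ into equal cells $F$ of width $\zeta\asymp L^{-1+\delta/2}$, and put
$$S_\zeta(H)=\frac1L\,\mathbb E\sum_x\sum_F\phi(\mu_x(F)).$$
Fix $\Lambda$ and $F$, let $i,j$ run over the levels in $F$, and let $j_*$ maximize $w_j$. Treating $w_j\le\frac12$ and $w_j>\frac12$ separately gives
$$\sum_{j\ne j_*}w_j\le2\sum_jw_j(1-w_j)+2\sum_{i\ne j}w_iw_j .$$
The matrix $\mathcal K=P_\Lambda1_F(H)P_\Lambda$ has $\operatorname{tr}\mathcal K^2\le\operatorname{tr}\mathcal K=\sum_jw_j$. Thus
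$$\sum_{i\ne j}w_iw_j\le\big[(\operatorname{tr}\mathcal K)^2-\operatorname{tr}\mathcal K^2\big]+\sum_jw_j(1-w_j).$$
The bracket is twice the sum of the principal $2\times2$ minors of $\mathcal K$. Since $1_F(H)\le2\zeta\operatorname{Im}G(E+i\zeta)$ for $E\in F$, eq. (8) bounds its mean by $C\ell^2\zeta^2$. With (13) we obtain
$$\frac1L\,\mathbb E\sum_{\Lambda,F}\sum_{j\ne j_*}w_j\lesssim L^{-\delta}+\ell\zeta\lesssim L^{-\delta/2}.$$

For $u,u'\in[0,1]$ one has
$$|\phi(u)-\phi(u')|\le C\log L\,\big(|u-u'|+L^{-3}\big).\tag{14}$$
For $x\in\Lambda$, use this to replace $\psi_{j_*}(x)^2$ by $\mu_x(F)$ and the other $\psi_j(x)^2$ by zero. The result is
$$S(L)-S_\zeta(H)\lesssim L^{-\delta/2}.\tag{15}$$

*Step 4: at this resolution the system can be made smaller.* For large $L$ the sequence $L_k$ has a member $L'$ with $L^{1-\delta/4}\le L'\le L^{1-\delta/8}$. Apply Lemma 2 to the blocks of length $L'$, now with $\eta=L^{-1+3\delta/8}$. By (C), $\mathbb E\|W\|_2^2\lesssim L/L'$. The Cauchy–Schwarz inequality and (5) give
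$$\frac1L\sum_x\mathbb E\,|\operatorname{Im}G_{xx}-\operatorname{Im}G'_{xx}|\le C\Big(\frac\eta L\,\mathbb E\|G-G'\|_2^2\Big)^{1/2}\lesssim L^{-\delta/16}.$$
Convolution with the Poisson kernel of width $\eta$ changes $1_F$ by $\lesssim\eta$ in $L^1$. So Wegner's estimate gives
$$\sum_F\mathbb E\Big|\mu_x(F)-\frac1\pi\int_F\operatorname{Im}G_{xx}\,dE\Big|\lesssim\frac\eta\zeta\lesssim L^{-\delta/8},$$
and the same holds for $H'$. By (14), $|S_\zeta(H)-S_\zeta(H')|\lesssim L^{-\delta/16}$.

Finally, $S_\zeta(H')\le S(L')$ by (A) and the subadditivity of $\phi$. With (15), for all large $L$,
$$S(L)\le S(L')+L^{-\delta/20},\qquad L'<L.$$
We iterate this inequality. Since $\sum_kL_k^{-\delta/20}<\infty$, the entropy is bounded. ∎

Let us compare with eq. (3), in a window $J$ where $I_1$ is bounded below. That expansion gives $d_{1/2}=1-t/2+O(t^2)$ and $d_2=1-2t+O(t^2)>0$. Fix $\epsilon>0$ and take $t$ small. By Theorem 1, no dilution of either ensemble with
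$$0<2-\gamma\le(1-\epsilon)\,t\tag{16}$$
can have both of these exponents, however large $R$ is.

If the diagonal density has power-law tails we may let $q\uparrow1$. The full spectrum (3) is then excluded for $2-\gamma\le(2-\epsilon)t$. In that case, whenever $d_q$ is continuous at $q=1$, the information dimension cannot lie in $(0,\gamma/2)$.

## 4. Ultrametric model on a tree with large branching

We now construct an example in which both alternatives of Theorem 1 occur. Fix $0<d<1$ and integers $B_k\ge2$, and put $L_0=1$, $L_k=B_kL_{k-1}$. The diagonal entries are standard Cauchy variables. If the smallest block containing $x\ne y$ has size $L_k$, then $H_{xy}$ is a centred Gaussian variable of variance $\sigma_k^2$, diluted as in (4) with probability $p_k$, where
$$\sigma_k^2=B_k^d/L_k^2,\qquad p_k=\min\{1,(R/L_k)^\gamma\},\qquad1\le R\le\infty .$$
A constant $B_k=B$ gives a strictly critical ensemble. Our main choice is
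$$B_k=(k+k_0)^K,\tag{17}$$
with positive integers $k_0$ and $K$. Then $B_k\le C\log^K(2+L_k)$, so the variance is critical up to a logarithmic factor. In both cases (A)–(C) hold for $R<\infty$. The law of each block is invariant under a group of permutations acting transitively on its sites.

Cauchy disorder can be averaged by Lloyd's method [15]: a bounded function analytic in $\operatorname{Im}\omega_x<0$ has as its mean the value at $\omega_x=-i$. In any restriction of $H$, the density of $\mathbb E\mu_x$ is therefore $\rho(E)=\pi^{-1}\mathbb E\operatorname{Im}(V-E-i)^{-1}_{xx}$, where $V$ is the off-diagonal part. Since $\sum_{y\ne x}\overline{H_{xy}^2}\le2B_1^{d-1}$, Jensen's inequality gives
$$(1+E^2+2B_1^{d-1})^{-1}\le\pi\rho(E)\le1 .\tag{18}$$

The next bound is a Cauchy analogue of the Gaussian resolvent bounds of [16].

**Lemma 3.** *Let $V,P,Q$ be fixed real matrices with $V$ symmetric, and let $\omega$ be diagonal with independent standard Cauchy entries. For $0<s<1$,*
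$$\mathbb E\|P(\omega+V)^{-1}Q\|_2^s\le C_s\|P\|_2^s\|Q\|_2^s .$$

*Proof.* For real $w$, apply Lloyd's method to the characteristic function of $\langle w,(\omega+V)^{-1}w\rangle$. It shows that this variable is Cauchy distributed. Its centre and width are the real and imaginary parts of $\langle w,(V-i)^{-1}w\rangle$, both at most $\|w\|^2$ in modulus. By polarization,
$$\mathbb E|\langle w,(\omega+V)^{-1}w'\rangle|^s\le C_s\|w\|^s\|w'\|^s.$$
Take $w=P^T\xi$ and $w'=Q\xi'$, with independent standard Gaussian vectors $\xi,\xi'$. For any matrix $Z$, comparison of the second and fourth moments gives $\mathbb E|\langle\xi,Z\xi'\rangle|^s\ge c_s\|Z\|_2^s$. The lemma follows. ∎

By the Schur complement formula, the lemma applies to any diagonal block of a resolvent at real energy, conditionally on all variables other than the $\omega_x$ in that block.

From now on the energy is real. For a set of sites $A$ we write $G_A=(H_A-E)^{-1}$, and we put
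$$A_k=[0,L_k),\qquad Y_k=A_{k+1}\setminus A_k,\qquad u_k=G_{A_k}e_0 .$$

**Theorem 2.** *For the choice (17), every $R\le\infty$ and every bounded $J$, one has $d_q\le d$ for $1/2\le q<1$. If $d<\gamma/2$ and $R<\infty$, the wave-functions in $J$ are localized. The last statement also holds for constant branching $B\ge B_0(d,\gamma)$.*

*Proof.* Let $1/2<q<1$, $s=2-2q$ and $a_k=\mathbb E\|u_k\|^s$. For $j<k$, let $W$ be the block of $H$ between $A_j$ and $A_k\setminus A_j$. The resolvent identity gives $u_k=u_j-G_{A_k}W^Tu_j$. Also
$$\mathbb E_W\|W^Tu_j\|^2\le\sum_{i>j}\frac{B_i^d}{L_i}\|u_j\|^2\le\frac{3B_{j+1}^d}{L_{j+1}}\|u_j\|^2 .$$
Apply Lemma 3 on $A_k\setminus A_j$, with $P=1_{Y_j}$ and $Q=W^Tu_j$. It gives $\mathbb E\|1_{Y_j}u_k\|^s\le CB_{j+1}^{sd/2}a_j$. Since $\mathbb E|u_k(0)|^s\le C$, we find
$$a_k\le C+C\sum_{j<k}B_{j+1}^{sd/2}a_j,\qquad\text{hence}\qquad a_k\le C^{k+1}L_k^{sd/2},$$
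with constants depending only on $s$.

On the other hand,
$$\mathbb E_{\omega_0}\|u_k\|^s=X_0^{s/2}\,\mathbb E_{\omega_0}|\omega_0-\Sigma_0|^{-s}\ge c\,\varrho(\Sigma_0)X_0^{1-q}.$$
By (11) and transitivity,
$$I_q(L_k)\le|J|\,C^{k+1}L_k^{(1-q)d}.$$
For (17) we have $k=o(\log L_k)$, so $d_q\le d$. The case $q=1/2$ follows from Hölder's inequality $I_{1/2}\le L^{1-1/(2q)}I_q^{1/(2q)}$ as $q\downarrow1/2$. For constant branching we get $d_{3/4}\le d+C/\log B$. Theorem 1 now gives localization. ∎

## 5. Fractal wave-functions above the threshold

It remains to show that the undiluted model is fractal, and that it withstands dilution when $d>\gamma/2$.

**Theorem 3.** *Let $0<\gamma<2$ and $0<\epsilon<d<1$. There are $K$ and $k_0$ in (17), an interval $J$ around zero and $R_0<\infty$ with the following property. If $R=\infty$, or if $d>\gamma/2$ and $R\ge R_0$, then $\inf_kI_1(L_k)>0$ and, for all large $k$,*
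$$S(L_k)\ge(d-\epsilon)\,I_1(L_k)\log L_k .$$
*In particular, $d-\epsilon\le d_q\le d$ for $1/2\le q<1$.*

*Proof.* We show that $U_k=\|u_k\|^2$ gains a factor close to $B_{k+1}^d$ at most levels. The parameters are chosen in the following order.

- Take $d'\in(d-\epsilon/2,d)$, with $d'>\gamma/2$ if $d>\gamma/2$.
- Take $\alpha,\delta>0$ small in terms of $1-d$, $d-d'$ and $\epsilon$.
- Take $K\ge4/\alpha$, then $k_0$ large, then an integer $k_1$ large.
- Put $R_0=L_{k_1}$ and $J=[-\delta,\delta]$.

At level $k$ we abbreviate $A=A_k$, $Y=Y_k$, $B=B_{k+1}$ and $T=B^\alpha$. Then $\log L_{k+1}\le T$. An event is called *rare* if its probability is at most $CT^{-1/2}$, with an absolute constant $C$. We discard a bounded number of rare events at each level, so their total probability is $O(1/k_0)$. By Lemma 3 with $s=1/2$, it is rare that $\|PGQ\|_2>T\|P\|_2\|Q\|_2$.

For $k\ge k_1$, let $\mathcal L_k$ be the event $U_k\ge L_k^{d'}$, and put $\lambda=L_k^{d'}/(4T^2)$. For $k<k_1$, let $\mathcal L_k$ be the sure event, and put $\lambda=1$. For a vector $u$, let $\theta(u)$ be the fraction of $\|u\|^2$ carried by the sites with $u(x)^2\le\|u\|^2/\lambda$.

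Let $\mathcal E_k$ be the event that $H_Y$ has an eigenvector $\psi$ with $\theta(\psi)\ge1/2$ and with eigenvalue within $T/L_{k+1}$ of $E$. The events $\mathcal E_k$ are independent, because the sets $Y_k$ are disjoint.

*Step 1: the back-action is small.* Let $W$ be the block of $H$ between $A$ and $Y$, let $\tilde G$ be the $Y$-block of $G_{A_{k+1}}$, and put $v=W^Tu_k$. Then
$$1_Au_{k+1}=u_k+G_AW\tilde Gv,\qquad1_Yu_{k+1}=-\tilde Gv,\qquad\tilde G-G_Y=\tilde GW^TG_AWG_Y .$$
Put $\nu=\sigma_{k+1}^2L_{k+1}=B^{d-1}/L_k$. For $Q$ determined by $H_A$ we have $\mathbb E_W\|W^TQ\|_2^2\le\nu\|Q\|_2^2$. Hence, outside rare events,
$$\|W^TQ\|_2\le T\sqrt\nu\,\|Q\|_2\quad\text{for }Q=u_k,\ G_A,\ |G_A|^{1/2}.$$

Outside rare events we also have $\|G_A\|_2\le TL_k$ and $\operatorname{tr}|G_A|\le T^2L_k$. The first bound comes from Lemma 3. The second comes from Wegner's estimate: a level within $1/(TL_k)$ of $E$ is rare, and the other levels contribute $O(TL_k)$ on average.

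Lemma 3 on $Y$ now gives $\|G_AW\tilde Gv\|\le T^4B^{d-1}\|u_k\|\le\frac12\|u_k\|$ outside a rare event. Thus
$$U_{k+1}\ge U_k/4 .\tag{19}$$
In the same way, outside a rare event,
$$\|(\tilde G-G_Y)v\|\le\big\|\tilde GW^T|G_A|^{1/2}\big\|_2\,\big\||G_A|^{1/2}WG_Yv\big\|\le T^7B^{d-1}\sqrt{B^dU_k}.\tag{20}$$

*Step 2: a column of large norm is spread over many sites.* This is a mass-transport argument. By transitivity and (18), the eigenvectors of $H_A$ satisfy, for any Borel set $F$,
$$\mathbb E\sum_{E_j\in F}\psi_j(0)^2\,1\{\psi_j(0)^2\le\lambda^{-1},\ \theta(\psi_j)<T^{-3}\}=\frac1{L_k}\mathbb E\sum_{E_j\in F}\theta(\psi_j)\,1\{\theta(\psi_j)<T^{-3}\}\le\frac{|F|}{\pi T^3}.$$
Since $u_k$ is proportional to $\Psi_0$, eq. (7) gives, for almost every $E$,
$$\mathbb E\big[\varrho(\Sigma_0);\ X_0\ge\lambda,\ \theta(u_k)<T^{-3}\big]\le T^{-3}.$$
By Lemma 3, the events $|\Sigma_0|>T$ and $|u_k(0)|>T$ are rare. Outside them $\varrho(\Sigma_0)\ge cT^{-2}$, and $\mathcal L_k$ implies $X_0=U_k/u_k(0)^2\ge\lambda$. Hence on $\mathcal L_k$, outside a rare event,
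$$\theta(u_k)\ge T^{-3}.\tag{21}$$

*Step 3: the gain.* Condition on $H_A$ and $H_Y$, and suppose that (21) and $\mathcal E_k$ hold. Given the variables $\chi_{xy}$, the number $\langle u_k,W\psi\rangle$ is a centred Gaussian variable. Its variance is $\sigma_{k+1}^2U_k\mathcal V$, where
$$\mathcal V=\frac1{p_{k+1}}\sum_{x,y}\chi_{xy}\,\frac{u_k(x)^2}{U_k}\,\psi(y)^2 .$$
Keep only the sites counted by $\theta(u_k)$ and $\theta(\psi)$. The remaining sum has mean at least $T^{-3}/2$. Its variance vanishes if $p_{k+1}=1$, and is otherwise at most its mean divided by $p_{k+1}\lambda^2$.

If $R=\infty$ or $k<k_1$, then $p_{k+1}=1$. In the remaining case $2d'>\gamma$, so for large $k_1$
$$p_{k+1}\lambda^2\ge L_{k+1}^{-\gamma}L_k^{2d'}/(16T^4)\ge T^4 .$$
This is the only place where $d>\gamma/2$ is needed.

By Chebyshev's inequality, $\mathcal V\ge T^{-3}/4$ outside a rare event. It is also rare that the Gaussian variable is smaller in modulus than $T^{-1}$ times its standard deviation. Hence
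$$\|G_Yv\|\ge\frac{L_{k+1}}T\,|\langle u_k,W\psi\rangle|\ge\tfrac12T^{-4}\sqrt{B^dU_k}.$$
For small $\alpha$ and large $k_0$ this is at least twice the error (20). Together with (19), we conclude that on $\mathcal L_k$, outside a rare event,
$$U_{k+1}\ge B^{\,d\,1_{\mathcal E_k}-9\alpha}\,U_k .\tag{22}$$

*Step 4: the shell usually contains a suitable state.* Put
$$J_k=\Big\{E:\ |E|\le\delta+\sum_{i>k}B_i^\alpha/L_i\Big\},\qquad J\subset J_k\subset[-2\delta,2\delta].$$
Consider the statement
$$\mathbb P(\mathcal L_k)\ge1-\delta\quad\text{for almost every }E\in J_k .\tag{23}$$
We claim that it implies $\mathbb P(\mathcal E_k)\ge1-C_0\delta$ for $E\in J_{k+1}$, with an absolute constant $C_0$.

The window in the definition of $\mathcal E_k$ lies in $J_k$. Let $\mathcal N$ be the number of levels of $H_Y$ in it, and put $n_0=2T|Y|/(\pi L_{k+1})$. By (18) and (6),
$$(1-\delta)n_0\le\mathbb E\mathcal N\le n_0,\qquad\mathbb E\,\mathcal N(\mathcal N-1)\le n_0^2 .$$
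Thus $\operatorname{Var}\mathcal N\le2\delta n_0^2+n_0\le3\delta n_0^2$. So $\mathcal N>n_0/2$ with probability at least $1-C\delta$.

An eigenvector with $\theta<1/2$ has more than half of its weight on sites with $\psi(y)^2>1/\lambda$. By (7), the expected number of these in the window is at most $2n_0\operatorname{ess\,sup}_{J_k}\mathbb P(X_y<\lambda)$, where $X_y$ refers to $H_Y$.

For $k<k_1$ this probability is zero. For $k\ge k_1$, the proof of (19) applies with $A$ replaced by the block of size $L_k$ containing $y$, and with $A_{k+1}$ replaced by $Y$. Moreover $|(G_Y)_{yy}|>T$ is rare. So (23) gives $\mathbb P(X_y<\lambda)\le2\delta$. By Markov's inequality, with probability at least $1-8\delta$ there are fewer than $n_0/2$ such eigenvectors. This proves the claim.

*Step 5: induction.* Statement (23) is trivial for $k<k_1$. Let $k\ge k_1$, assume it at all lower levels, and take $E\in J_k$ outside the null sets of Step 2. Step 4 applies to every $\mathcal E_j$ with $j<k$.

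By concavity of the logarithm, $\log L_i\ge\frac i2\log B_i$. Hoeffding's inequality therefore gives, for $k_1\le i\le k$,
$$\mathbb P\Big(\sum_{j<i}1_{\mathcal E_j^c}\log B_{j+1}>(C_0+1)\delta\log L_i\Big)\le e^{-\delta^2i}.$$
For large $k_1$ these probabilities sum to at most $\delta/2$. The rare events, among which we include $U_0<B_1^{-2\alpha}$, have total probability at most $\delta/2$.

Outside all these events we apply (22) successively. For each $i$ with $k_1\le i\le k$, the events $\mathcal L_0,\dots,\mathcal L_{i-1}$ imply
$$U_i\ge L_i^{\,d-(C_0+1)\delta-11\alpha}\ge L_i^{d'},$$
which is $\mathcal L_i$. This proves (23) for all $k$.

Finally, (7) and (18) give
$$S(L_k)=\int_J\mathbb E[\varrho(\Sigma_0)\log X_0]\,dE,\qquad I_1(L_k)=\int_J\mathbb E\,\varrho(\Sigma_0)\,dE\ge(1-\delta)\frac{|J|}\pi .$$
Here $\varrho\le1/\pi$ and $X_0\ge1$, while $X_0\ge\lambda$ with probability at least $1-2\delta$. Hence $S\ge(1-3\delta)I_1\log\lambda$. Since $\log\lambda=(d'-o(1))\log L_k$, the entropy bound follows. The bounds on $d_q$ follow from Jensen's inequality and Theorem 2. ∎

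## Conclusion

In the orthogonal class, the variances of a long-range ensemble do not determine its fractal dimensions, even when the higher cumulants are irrelevant by power counting. Under the hypotheses of Theorem 1, wave-functions with unbounded entropy have $d_q\ge\gamma/2$. Taking $d$ slightly above $\gamma/2$ in Theorem 3 shows that no larger constant is possible under (A)–(C), for any $0<\gamma<2$ and any $1/2\le q<1$. The jump from zero to about $\gamma/2$ in this family resembles the discontinuity of the percolation density in one-dimensional $1/r^2$ models [17].

Three points remain open. First, our proof that fractal states survive uses the growing branching (17), so optimality is not established for a variance of exactly $r^{-2}$. Second, for the two ensembles of [4], Theorem 1 excludes the exponents (3) in the range (16) but does not decide which alternative replaces them; we expect localization. Third, Lemma 1 uses the reality of $\operatorname{Im}g$, so the unitary class needs a further argument.
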